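# Polynomial-Time Learning of Categorial Grammars from Use-Disambiguated Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every stochastic classical categorial grammar is shown to be learnable in polynomial time, in total variation distance, from random strings in which different uses of a word carry different subscripts. A use consists of the word's type, the number of arguments it takes, and the side on which its phrase stands. This refines the annotation of Kanazawa (1993), which distinguishes types only. The subscripts are arbitrary labels, and the learner sees no brackets and no types. The time is polynomial in the size of the subscripted alphabet, a bound on the expected sentence length, and the inverses of the error and failure probability. Nothing is assumed about the shape of the types or about ambiguity, and the rule probabilities need no separation or lower bound. The output is a probabilistic context-free grammar, which need not resemble the target. Strings annotated in this way also allow exact identification in the limit, with polynomial update time and polynomially many changes of conjecture.

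*Keywords and Phrases:* categorial grammar, context-free languages, grammatical inference, lexical ambiguity, positive data, probabilistic grammar.

## 1 Introduction

An account of language learning has to say what the learner is told and how much work she has to do. Gold's (1967) identification in the limit makes the first question precise and leaves the second aside. For context-free languages, positive examples alone are insufficient even with unlimited work. One therefore looks for additional information that is modest and that makes learning feasible.

Two kinds of information have been proposed. Sakakibara (1992) gives the learner the bracketing of each sentence. His algorithm is efficient, but the brackets must come from a reversible grammar. Kanazawa (1993) proved that categorial grammars with at most k types per symbol are identifiable in the limit. He observed that all context-free languages become identifiable if the learner can tell apart the different types of a word, without being told what those types are. He argued that this is more plausible than access to brackets, and he left the complexity of his algorithm open.

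Later results on efficiency have been negative or confined to special grammars. Consistent learning of rigid grammars from strings is NP-hard (Costa Florêncio 2002; see also Costa Florêncio and Fernau 2012). Fast algorithms exist for rigid grammars on two letters (Seginer 2002). Efficient learning has also been studied for very simple grammars, in which all arguments follow their head (Yokomori 2003, Yoshinaka 2009).

One may instead let the examples be generated at random by the grammar. Even finite automata are then as hard to learn as noisy parity functions (Kearns et al. 1994). Polynomial bounds for classes of context-free grammars depend on parameters measuring how well nonterminals can be distinguished (Clark 2006, Shibata and Yoshinaka 2016). Clark and Fijalkow (2020) give a consistent estimator for anchored grammars, under restrictions on ambiguity.

In this paper, we prove that *every* stochastic categorial grammar is learnable in polynomial time from strings in which the *uses* of each word are distinguished. Two occurrences have the same use if they have the same type, take the same number of arguments, and head phrases standing on the same side of their functors. The number of uses is at most twice the size of the grammar, and the grammar keeps its own structures. No distinguishability parameter enters the bound. By contrast, full functor-argument structures without subscripts leave the problem as hard as noisy parity (see Appendix).

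Our annotation is finer than Kanazawa's. We have not determined whether distinguishing types alone suffices for efficient learning of all grammars.

The proof has two parts. First, linear relations among word counts yield a polynomially long list of rules for cutting substrings out of sentences. For each kind of phrase, some rule on the list almost always cuts out the right substrings. Second, we fit a model to the output of every rule, in order of increasing length. We never find out which rules are the right ones, and the analysis shows that we do not need to.

Several ingredients have precedents. Count invariants of types are due to van Benthem (1986), and Yokomori and Yoshinaka use equations on letter counts for very simple grammars. It is known that suitable word labels determine a projective tree when their meaning is given (Sleator and Temperley 1993, Gómez-Rodríguez, Roca, and Vilares 2023). Here their meaning is unknown. Our stagewise fitting is in the spirit of Bagnell et al. (2003).

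## 2 Preliminaries

### 2.1 Learning from Random Strings

Let Υ be an alphabet of s ≥ 2 symbols. A learner is given Υ, numbers ε, δ ∈ (0,1), and independent samples from a distribution P on Υ⁺. She is also given a bound μ ≥ 1 on the expected length of a sample. She *learns* P if, with probability at least 1−δ, she outputs a probabilistic context-free grammar whose distribution Q satisfies

$$\mathrm{TV}(P,Q)=\tfrac12\sum_w|P(w)-Q(w)|\le\varepsilon .$$

This is the model of Kearns et al. (1994), with total variation as the measure of error.

If P and P′ are distributions on strings, PP′ denotes the distribution of the concatenation of independent samples. We use three standard facts about the divergence KL(P‖Q) = Σ P(u) ln(P(u)/Q(u)):

- It is jointly convex.
- KL(PP′‖QQ′) ≤ KL(P‖Q) + KL(P′‖Q′).
- TV(P,Q)² ≤ KL(P‖Q)/2 (Pinsker's inequality).

### 2.2 Stochastic Categorial Grammars

Types are built from primitive types by / and \\, and t is a distinguished primitive type. A *categorial grammar* G is a finite relation between an alphabet Σ and types. Its size |G| is the total number of occurrences of primitive types in its assignments. Its *parses* are the derivation trees from t under the rules

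$$B\to (B/A)\;A,\qquad B\to A\;(A\backslash B),\qquad A\to a\quad(\langle a,A\rangle\in G),$$

restricted to subtypes of the types in G. In a binary rule, the daughter A is the *argument* and the other daughter is the *functor*.

A *stochastic* categorial grammar has in addition a probability for each rule, making this a probabilistic context-free grammar. We assume that its sentences have finite expected length.

**Definition** Consider an occurrence of a word a with type B in a parse. Move upward from it as long as the current node is a functor. The node reached is an argument or the root. Let A be its type. Let σ be L if it is the left daughter of its mother, and R if it is the right daughter or the root. The *use* of the occurrence is ⟨a, B, A, σ⟩.

The type A is determined by B and the number of arguments taken, so G has at most 2|G| uses. Give the uses of each word a distinct names a₁, a₂, … in any way whatever, and let Υ contain these names. A *use-disambiguated string* is the result of replacing each word in a parsed sentence by the name of its use. The naming is fixed and is unknown to the learner.

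The main result is the following.

**Theorem 1 (Main Theorem)** *There is an algorithm that learns the distribution of use-disambiguated strings of any stochastic categorial grammar, under any naming of its uses, in time polynomial in s, μ, 1/ε and 1/δ.*

Erasing the subscripts from the output gives a distribution within ε of the distribution of plain sentences.

These strings are disambiguated strings in Kanazawa's sense for a grammar with the same functor-argument structures as G. To obtain that grammar, treat each pair ⟨A, σ⟩ as a primitive type. Give each use the type that takes the same arguments, so relabeled, in the same order and directions, and returns ⟨A, σ⟩.

## 3 Finding Phrases by Counting

### 3.1 Definitions of Basic Notions

We work with a more general kind of grammar, which allows some lexical ambiguity to remain.

**Definition** A *polarized grammar* has disjoint finite sets N_L and N_R of nonterminals, a start symbol S ∈ N_R, and a finite set of *entries*. An entry e consists of

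- a nonterminal X_e;
- a sequence α_e ∈ N_L\* of *left arguments* and a sequence β_e ∈ N_R\* of *right arguments*;
- a probability p_e, and a distribution q_e on Υ.

To generate a tree from X, choose an entry e with X_e = X, with probability p_e. Draw the *word* of the root from q_e, and independently generate a subtree from each argument. The *yield* consists of the yields of the left arguments, the word, and the yields of the right arguments, in that order. On each side we number the arguments outward from the word.

**Definition** The *charge* of a nonterminal is ch(X) = 1 if X ∈ N_R, and ch(X) = −1 if X ∈ N_L. The charge of an entry is

$$\mathrm{ch}(e)=\mathrm{ch}(X_e)+|\alpha_e|-|\beta_e| .$$

The grammar is *balanced* if any two entries that can produce the same word have the same charge. It is *γ-anchored* if each entry e has a word a_e, its *anchor*, such that q_e(a_e) ≥ γ and no other entry can produce a_e.

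In a balanced grammar each word has a well-defined charge (0 if no entry produces it), and we extend ch to strings additively. A γ-anchored grammar has at most s entries. Anchors of a similar kind are used by Stratos, Collins, and Hsu (2016) and by Clark and Fijalkow (2020).

**Lemma 1** *The use-disambiguated strings of a stochastic categorial grammar are distributed as the sentences of a balanced, 1-anchored polarized grammar.*

PROOF. Put ⟨A, σ⟩ in N_σ for each subtype A, and let S = ⟨t, R⟩. Make an entry for each use ⟨a, B, A, σ⟩. Its nonterminal is ⟨A, σ⟩. Its arguments are those that B takes in order to become A, each paired with its side. Its probability is the product of the probabilities of the rules leading from A, through functor daughters, to B and then to a. Its only word is the name of the use.

Contracting the chains of functor nodes in a parse gives a bijection with the trees of this grammar, and the bijection preserves probability. Each word belongs to a single entry, so the grammar is balanced and 1-anchored. ∎

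The Main Theorem is thus a special case of the next one, which we prove in the rest of this section and in section 4.

**Theorem 2** *There is an algorithm that, given γ, learns the sentence distribution of any balanced, γ-anchored polarized grammar in time polynomial in s, μ, 1/γ, 1/ε and 1/δ.*

From now on, we fix such a grammar.

### 3.2 Properties of Charge

**Lemma 2** *Let u be the yield of a tree generated from X. Then ch(u) = ch(X), every proper prefix of u has charge at most 0, and every proper suffix of u has charge at least 0.*

PROOF. By induction on the tree. Let e be the entry at the root. The total charge is −|α_e| + ch(e) + |β_e| = ch(X).

A prefix that stops before the root's word consists of yields of left arguments, each of charge −1, possibly followed by a proper prefix of another such yield. Its charge is at most 0.

A proper prefix that includes the root's word contains j < |β_e| complete right arguments and a proper prefix, possibly empty, of the next one. Its charge is at most ch(X) − |β_e| + j ≤ 0.

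The claim about suffixes follows by reversing all strings and exchanging L and R, which negates all charges. ∎

**Lemma 3** *In a sentence, the first j right arguments of a node make up the shortest string of charge j that starts just after its word. The first j left arguments make up the shortest string of charge −j that ends just before its word.*

PROOF. By Lemma 2, a concatenation of j yields of nonterminals in N_R has charge j, and its proper prefixes have charge at most j−1. The left side is symmetric. ∎

For example, in *the₁ man₁ saw₁ the₂ dog₁* the charges are −2, 1, 1, 0, 1. Reading to the right from *saw₁*, the total first becomes 1 at *dog₁*. Reading to the left, it first becomes −1 at *the₁*.

The learner does not know the charges. She can, however, compute an equivalence relation that preserves them.

**Definition** Let π(u) ∈ ℚˢ be the vector of symbol counts of u. For a nonempty set F of sentences, write u ≡ v if π(u) − π(v) lies in the linear span of {π(w) − π(w′) | w, w′ ∈ F}.

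This relation is decidable by Gaussian elimination. Every sentence has charge 1, so

$$u\equiv v\quad\text{implies}\quad \mathrm{ch}(u)=\mathrm{ch}(v). \tag{1}$$

**Definition** The *R-scan for v* from a position in a string is the shortest substring that starts just after that position and is equivalent to v, if there is one. The *L-scan* is defined symmetrically.

By (1) and Lemma 3, we have:

(∗) If the concatenated yield of the first j σ-arguments of a node is equivalent to v, then it is the σ-scan for v from that node's word.

### 3.3 Algorithm PR

A *probe* selects a multiset of nonempty substrings from each sentence. The probe ⟨a, σ, v, v′⟩ performs the σ-scans for v and for v′ from every occurrence of a. Whenever both exist and the second is longer, it selects the part of the second that lies beyond the first. There are two further probes: d₀ selects the whole sentence, and the *empty probe* selects nothing. Every probe selects at most |w| strings from w.

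**Algorithm PR.**

- **input:** an integer n ≥ 1, numbers η, δ ∈ (0,1), and μ.
- **output:** a set 𝒟 of probes.

1. Draw m₁ = ⌈4(s+1)/(δη)⌉ sentences. They form the set F that defines ≡.
2. Draw m₂ = ⌈η⁻¹ ln(8sn/δ)⌉ further sentences. Let 𝒱 be the set of their substrings, including the empty string.
3. Let 𝒟 consist of d₀, the empty probe, and all ⟨a, σ, v, v′⟩ with v, v′ ∈ 𝒱.

The algorithm gives up if the total length of the sentences exceeds 4(m₁+m₂)μ/δ. By Markov's inequality this has probability at most δ/4. The running time and |𝒟| are polynomial in s, n, μ, 1/η and 1/δ.

We now describe the substrings that we want the probes to find.

**Definition** A *segment* is a tuple c = ⟨e, σ, i, j⟩, where e is an entry with at least j σ-arguments, 1 ≤ j ≤ n, and either i = 0 or i = j−1. Its *instance* at a node with entry e is the sequence of subtrees at the σ-arguments i+1, …, j. The instance is *anchored* if the word of that node is a_e.

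There is one more segment, c₀. Its only instance is the whole tree, and this instance counts as anchored.

The *yield* of an instance is the substring it covers, and its *length* is the length of its yield. There are at most 4sn + 1 ≤ 5sn segments.

**Lemma 4 (Key Lemma)** *With probability at least 1 − 3δ/4, PR returns a set 𝒟 with the following property. For every segment c there is a probe d(c) ∈ 𝒟 such that, for a new random tree with yield w, the following event has probability at most 4nη: |w| ≤ n, and the multiset that d(c) selects from w differs from the multiset of yields of the anchored instances of c. Moreover, d(c₀) = d₀.*

PROOF. Among m₁+1 vectors in ℚˢ, at most s+1 lie outside the affine hull of the others. By symmetry, the probability that a new sentence is inequivalent to the members of F has expectation at most (s+1)/(m₁+1). By Markov's inequality, it is at most η, except with probability δ/4. Fix an F for which this holds.

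Fix an entry e, and let ρ be the probability that a sentence contains a_e. If ρ < 3η, the empty probe serves for all segments of e. So suppose ρ ≥ 3η.

Fix σ and j ≥ 1. Let U and U′ be independent random strings, each generated from the first j σ-arguments of e. List the nodes of a random tree in preorder, and call those with word a_e *marked*. Whether a given node is the k-th marked node depends only on its own label and the labels of earlier nodes. Hence, given that a k-th marked node exists, the concatenated yield of its first j σ-arguments is distributed as U. These subtrees are also independent of the tree outside them.

Generate a sentence w. If there is a marked node, generate the first j σ-arguments of the first one afresh. Call the resulting sentence w′ (with w′ = w if there is no marked node). Then w′ has the same distribution as w, so w ≢ w′ has probability at most 2η. The two sentences differ only in the regenerated substring. Therefore

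$$\rho\,\Pr[U\not\equiv U']\le 2\eta .$$

Let v_j represent an equivalence class of greatest probability for U. Then Pr[U ≡ v_j] ≥ Pr[U ≡ U′], and so

$$\rho\,\Pr[U\not\equiv v_j]\le 2\eta. \tag{2}$$

By (2), a sentence contains a substring equivalent to v_j with probability at least ρ − 2η ≥ η. There are at most 2sn triples ⟨e, σ, j⟩ with j ≤ n. By the choice of m₂, all the v_j can be taken from 𝒱, except with probability δ/4. Let v₀ be the empty string, and put

$$d(\langle e,\sigma,i,j\rangle)=\langle a_e,\sigma,v_i,v_j\rangle .$$

For each k, the probability that a k-th marked node exists and that its first j σ-arguments are inequivalent to v_j is at most 2η, again by (2). The same holds for i. A sentence of length at most n has at most n marked nodes. So, outside an event of probability 4nη, every marked node of such a sentence has arguments equivalent to v_i and v_j.

By (∗), the probe then selects the correct substring at every marked node. Only e produces a_e, so it selects nothing else.

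The three possible failures of PR, including giving up, have total probability at most 3δ/4. ∎

## 4 Proof of the Main Theorem

### 4.1 The Algorithm

Set

$$n=\lceil 4\mu/\varepsilon\rceil,\qquad \kappa=\frac1{\lceil16n/\varepsilon^2\rceil},\qquad C=\lceil \ln(1/\kappa)+n\ln s\rceil,$$

$$\xi=\frac{\gamma\varepsilon^2}{20sn^2},\qquad \zeta=\frac{\xi}{8},\qquad \eta=\frac{\xi}{16n^2C}.$$

Run PR to obtain 𝒟. For each d ∈ 𝒟 and ℓ = 1, …, n, we construct a distribution Q_{d,ℓ} on the strings of length ℓ. Let Q_{d,0} be concentrated on the empty string.

**Stage ℓ.** Let Π₁, Π₂, … list the distributions

$$Q_{d',i}\,Q_{d'',\ell-i}\quad(0<i<\ell),\qquad\quad Q_{d',i}\;a\;Q_{d'',\ell-1-i}\quad(0\le i<\ell),$$

where d′, d″ ∈ 𝒟 and a ∈ Υ. All of these were constructed at earlier stages, and there are at most J = n(s+1)|𝒟|² of them. For a probability vector ν, put

$$Q^\nu(u)=\kappa s^{-\ell}+(1-\kappa)\sum_h\nu_h\Pi_h(u).$$

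Then 0 ≤ ln(1/Q^ν(u)) ≤ C for every u of length ℓ.

The *loss* of ν for the probe d on a sentence w is 0 if |w| > n. Otherwise it is the sum of ln(1/Q^ν(u)) over the strings u of length ℓ that d selects from w. It lies in [0, nC]. Let R_{d,ℓ}(ν) be its expectation.

Put M = ⌈2nJsⁿ/(κζ)⌉, and call ν a *grid point* if its coordinates are multiples of 1/M. Draw

$$m=\left\lceil (nC/\zeta)^2\,\ln\!\big(16n|\mathcal D|(M+1)^J/\delta\big)\right\rceil$$

new sentences. For each d, find a grid point ν̂ whose average loss on them is within ζ of the minimum over all ν. Set Q_{d,ℓ} = Q^ν̂.

**Output.** From a further sample, compute an estimate p̂ of the distribution of min(|w|, n). With O((n + ln(1/δ))/ε²) sentences, its total variation error is at most ε/4, except with probability δ/8. Output

$$Q=\sum_{\ell\le n}\hat p_\ell\,Q_{d_0,\ell}.$$

The construction describes a probabilistic context-free grammar for Q. It has a start symbol, a nonterminal for each pair ⟨d, ℓ⟩, and auxiliary nonterminals for the uniform distributions.

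**Lemma 5** *The algorithm runs in polynomial time. Except with probability δ/8, for all d and ℓ the chosen vector ν̂ satisfies R_{d,ℓ}(ν̂) ≤ R_{d,ℓ}(ν) + 4ζ for every probability vector ν.*

PROOF. The numbers J, ln M and m are polynomially bounded. After PR, only the first n+1 symbols of each sentence need be read. The values Π_h(u) are computed by dynamic programming over the substrings of u. A derivation of u involves at most 2|u| mixture choices, so these values are rationals with polynomially many bits.

The loss is convex in ν, and its partial derivatives are at most nsⁿ/κ in absolute value. The ellipsoid method therefore minimizes the average loss over the simplex to within ζ/2 in polynomial time (Grötschel, Lovász, and Schrijver 1988). Every probability vector is within ℓ₁-distance J/M of a grid point. Rounding thus changes the loss on any sentence by at most ζ/2.

The sample of stage ℓ is independent of the Π_h. Apply Hoeffding's inequality with a union bound over stages, probes, and at most (M+1)^J grid points. Except with probability δ/8, every average loss at a grid point is within ζ of its expectation. Comparing ν̂ with a grid point next to ν gives the claim. ∎

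### 4.2 Correctness

Assume that the conclusions of Lemmas 4 and 5 hold and that p̂ is accurate. This has probability at least 1−δ. Call a tree *short* if its yield has length at most n.

Let m_{c,ℓ} be the expected number of instances of c of length ℓ in a random tree, where trees that are not short count as having none. We consider only pairs ⟨c, ℓ⟩ with m_{c,ℓ} > 0.

Let T_{c,ℓ} be a sequence of trees generated independently from the nonterminals of c, conditioned on having total length ℓ. For c₀ the nonterminal is S. Let P_{c,ℓ} be the distribution of the yield of T_{c,ℓ}. Put q_c = q_e(a_e) if c is a segment of e, and q_{c₀} = 1. Then q_c ≥ γ.

**Lemma 6** *For any nonnegative function ψ, the expected sum of ψ over the instances of c of length ℓ, counted in short trees only, is m_{c,ℓ} E ψ(T_{c,ℓ}). The expected sum over the anchored instances is q_c times this.*

PROOF. The case of c₀ is immediate. Otherwise, fix an address in the tree, and condition on the node there having the entry of c. Condition also on everything outside the instance at that node, and on the instance having length ℓ. This determines whether the tree is short, and it leaves the instance distributed as T_{c,ℓ}. Now sum over addresses.

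The word at the node is independent of the rest of the tree given the entry. It is the anchor with probability q_c. ∎

**Definition** The *parts* of an instance are as follows.

- An instance of ⟨e, σ, 0, j⟩ with j ≥ 2 has two parts: the instances of ⟨e, σ, 0, j−1⟩ and ⟨e, σ, j−1, j⟩ at the same node.
- Any other instance is a single tree. Its parts are the sequence of all left arguments of its root and the sequence of all right arguments of its root. Empty sequences are omitted.

In a short tree, every instance except the whole tree is a part of exactly one instance. There are at most 2n instances in all.

Put

$$K_{c,\ell}=\mathrm{KL}(P_{c,\ell}\,\|\,Q_{d(c),\ell}).$$

This is at most C, and in particular finite. Let K′_{c,ℓ} be the expected sum of K_{c′,ℓ′} over the parts of T_{c,ℓ}, where c′ and ℓ′ are the segment and length of the part. By Lemma 6 and the uniqueness just noted,

$$\sum_{c,\ell}m_{c,\ell}K'_{c,\ell}=\sum_{c\ne c_0,\ \ell}m_{c,\ell}K_{c,\ell}. \tag{3}$$

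**Lemma 7** $\;m_{c,\ell}K_{c,\ell}\le m_{c,\ell}(K'_{c,\ell}+2\kappa)+\xi/\gamma.$

PROOF. Condition T_{c,ℓ} on the lengths of its parts. If it is a single tree, condition also on the entry and the word at its root. The parts are then independent, and a part with segment c′ and length ℓ′ is distributed as T_{c′,ℓ′}. So P_{c,ℓ} is a mixture of distributions of the forms

$$P_{c',i}\,P_{c'',\ell-i}\qquad\text{or}\qquad P_{c',i}\;a\;P_{c'',\ell-1-i},$$

where a factor of length 0 is absent.

In this mixture, replace each P_{c′,ℓ′} by Q_{d(c′),ℓ′}. The result is Σ ν_h Π_h for some probability vector ν available at stage ℓ. By convexity and the inequality for concatenations, the divergence of P_{c,ℓ} from it is at most K′_{c,ℓ}. Since Q^ν ≥ (1−κ) Σ ν_h Π_h and κ ≤ 1/2,

$$\mathrm{KL}(P_{c,\ell}\,\|\,Q^\nu)\le K'_{c,\ell}+2\kappa. \tag{4}$$

Let d = d(c). On a short tree, the loss for d equals the corresponding sum over the anchored instances of c, outside an event of probability 4nη. Both sums lie in [0, nC]. By Lemma 6, every probability vector ν′ therefore satisfies

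$$\Big|R_{d,\ell}(\nu')-q_c\,m_{c,\ell}\sum_uP_{c,\ell}(u)\ln\frac1{Q^{\nu'}(u)}\Big|\le 4n^2C\eta .$$

Apply this to ν̂ and to ν, and use Lemma 5. The entropy of P_{c,ℓ} cancels, leaving

$$q_c\,m_{c,\ell}\big(K_{c,\ell}-\mathrm{KL}(P_{c,\ell}\,\|\,Q^\nu)\big)\le4\zeta+8n^2C\eta=\xi .$$

Divide by q_c ≥ γ and use (4). ∎

PROOF OF THEOREM 2. Sum Lemma 7 over all pairs ⟨c, ℓ⟩. There are at most 5sn² pairs, and Σ m_{c,ℓ} ≤ 2n. By (3), all terms with c ≠ c₀ cancel from the two sides. Writing p_ℓ = m_{c₀,ℓ} = Pr[|w| = ℓ], we obtain

$$\sum_{\ell\le n}p_\ell K_{c_0,\ell}\le 4n\kappa+5sn^2\xi/\gamma\le\varepsilon^2/2 .$$

By Pinsker's inequality and the Cauchy–Schwarz inequality,

$$\sum_{\ell\le n}p_\ell\,\mathrm{TV}(P_{c_0,\ell},Q_{d_0,\ell})\le\varepsilon/2 .$$

Also Pr[|w| > n] ≤ μ/n ≤ ε/4, so p̂ is within ε/2 of the true distribution of lengths. Hence TV(P,Q) ≤ ε. ∎

Theorem 1 follows by Lemma 1.

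Most members of 𝒟 select substrings that are not phrases, and their models may be poor. They do no harm, because they only enlarge the set of mixtures over which a convex minimum is taken. Errors are not amplified from stage to stage either: by (3), each is counted only as often as its segment occurs.

## 5 Discussions

We close with two further consequences of the method and with what it leaves open.

### 5.1 Identification in the Limit

Scans also give exact identification in Gold's sense, where the examples come in arbitrary order and no probabilities are involved.

**Theorem 3** *There is an algorithm, conjecturing context-free grammars, that identifies in the limit from positive data the set of use-disambiguated strings of any categorial grammar. Each conjecture takes time polynomial in s and the total length of the data so far. The number of changes of conjecture up to any moment is polynomial in s and the length of the longest string seen.*

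PROOF. The target L is the set of yields of a polarized grammar in which each word belongs to just one entry.

*The algorithm.* The learner keeps a set F. It contains the first sentence w₁, and each later sentence that is inequivalent to w₁ when it arrives. Thus |F| ≤ s+1. Let ≡ be defined by F, and let 𝒱 be the set of substrings of members of F, including the empty string.

Choose two positions in a string, possibly equal, and two scans from each, for members of 𝒱. The resulting *pattern* records

- the two words, and the sides and targets of the four scans;
- which of the scans exist;
- the relative order of the two positions and the far ends of the scans.

There are O(s²|𝒱|⁴) possible patterns. Call a string *accepted* if it is equivalent to w₁ and each of its patterns occurs in some sentence seen so far.

For nonempty u, v ∈ 𝒱, write u ∼ v if xuy and xvy are both accepted or both not accepted, whenever some xzy has been seen. The conjecture has the classes [u] as nonterminals and [w₁] as start symbol. Its rules are [uv] → [u][v] for uv ∈ 𝒱, and [a] → a for symbols a ∈ 𝒱. Building a grammar from congruence classes in this way follows Clark (2010).

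The time bound is clear. The set F changes at most s+1 times. While F is fixed, the set of observed patterns only grows. While both are fixed, ∼ is only refined, which can happen at most |𝒱| times. This gives the bound on changes, and it shows that the conjectures converge.

*Acceptance becomes correct.* Let F have its final value. Then all sentences of L are equivalent, so every word occurring in L occurs in F. Two yields of the same nonterminal in sentences of L are equivalent, since one can be substituted for the other. By (∗), each word therefore has a fixed list of scans, with targets in 𝒱, that find the boundaries of its arguments in every sentence of L.

Use these scans to assign *argument intervals* to each position of an arbitrary string. The *span* of a position consists of the position and its argument intervals. In every sentence of L:

(i) the scans from each position exist and have strictly increasing lengths on each side;

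(ii) if a position lies in an argument interval, so does its whole span;

(iii) if neither of two positions lies in the span of the other, their spans are disjoint.

Any violation of these conditions is exhibited by a pattern. So they also hold in every accepted string.

Regard the nonterminals as basis vectors. For a word a with entry e, let φ(a) be X_e minus the sum of the arguments of e, and extend φ additively. A yield of X has value X. In particular all sentences have value S, so ≡ preserves φ.

In an accepted string, each argument interval therefore has the value of the nonterminal required there, and the span of a word with entry e has value X_e. By (i)–(iii), each argument interval is partitioned by the maximal spans inside it. A sum of basis vectors is a basis vector only if it has one term. So each argument interval is a single span with the required nonterminal. The same holds for the whole string, with S. Hence the string is in L.

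Once all patterns of L have been seen, the accepted strings are exactly those of L. Eventually, ∼ is then the syntactic congruence of L restricted to the nonempty members of 𝒱.

*The final conjecture is correct.* Every string derived from [u] is congruent to u, so the conjecture generates only members of L.

For the converse, suppose that u is a yield of X and that xuy ∈ L. By Lemma 3, the root word of u has the same argument boundaries in xuy as in u. So u is the yield of a node of xuy with nonterminal X, and it can be replaced by any other yield of X. Thus all yields of X are congruent.

Every word of L occurs in F. The rules therefore expand the class of X_e into the classes of the arguments and the word of e, for every entry e used in L. By induction on trees, [w₁] derives all of L. ∎

### 5.2 Partial Disambiguation

Theorem 2 needs much less than a subscript for every use on every word.

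**Corollary 8** *Suppose that each word of a random sentence independently shows the name of its use with probability γ. Otherwise it shows the plain word together with an arbitrary fixed name for the charge of its use, these symbols being distinct from the names of uses. The distribution of such strings is learnable, for any stochastic categorial grammar, in time polynomial in s, μ, 1/γ, 1/ε and 1/δ.*

PROOF. In Lemma 1, let each entry produce the name of its use with probability γ, and the other symbol otherwise. The result is balanced and γ-anchored. ∎

Some lexically ambiguous grammars need no annotation at all. Suppose that all argument types are primitive, that no primitive type is sought on both sides, and that t is not sought on the left. The lexical types are then the entries of a polarized grammar. Suppose further that all types of a word have the same charge, and that each lexical type has an unambiguous word making up at least a fraction γ of its occurrences. Then Theorem 2 applies to the plain strings, with no bound on the number of types per word.

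### 5.3 Limitations

The algorithm of Theorem 1 approximates a distribution. It does not recover the types of the target, and its grammar gives small positive probability to ungrammatical strings. Theorem 3 is exact, but its conjectures are not rigid categorial grammars. The polynomials have high degree, and we have made no attempt to lower it.

The main open question is whether subscripts for types alone suffice for every stochastic categorial grammar. With such subscripts a string can still have many parses, so the boundaries of phrases are no longer functions of the string, and Lemma 3 is unavailable.

## Appendix: Reduction from Noisy Parity

We adapt the construction of Kearns et al. (1994) to show that structures cannot take the place of subscripts. In the noisy parity problem, one must find a secret z ∈ {0,1}ᵏ from samples ⟨x, b⟩. Here x is uniform, and b is z·x mod 2, flipped with probability 1/4.

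**Proposition 9** *Suppose that stochastic categorial grammars with at most two types per word can be learned in polynomial time from random functor-argument structures over the plain words, with an output whose string probabilities are computable in polynomial time. Then noisy parity is solvable in polynomial time.*

PROOF. The words are ⟨i, b⟩, for 1 ≤ i ≤ k+1 and b ∈ {0,1}. The primitive types are r_{i,y}, for y ∈ {0,1}, with r_{1,0} = t. For i ≤ k, assign

$$\langle i,b\rangle\mapsto r_{i,y}\,/\,r_{i+1,\;y\oplus z_ib}\qquad(y=0,1),$$

with probabilities that make b uniform. Let r_{k+1,y} produce ⟨k+1, y⟩ with probability 3/4, and the other last word with probability 1/4.

The sentences are the noisy parity samples. They all have the same right-branching structure, which the reduction can supply.

Let Q be within 1/40 of this distribution. Predict z·x by the last bit that Q makes more probable after x. Each wrongly predicted x contributes at least 2⁻ᵏ/2 to Σ|P−Q|, and this sum is at most 1/20. So at most a tenth of the predictions are wrong.

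For random x, the predictions at x and at x with its i-th bit flipped then sum to z_i modulo 2 with probability at least 4/5. A majority vote recovers each z_i. ∎

The grammar in this proof is balanced. Unless noisy parity is easy, the anchors therefore cannot be dropped from Theorem 2.
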